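# A Sharp Square-Root Law for the Robustness That Linear MPC Inherits from Its Terminal Ingredients, with a Noise Certificate for Data-Driven MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal ingredients for model predictive control (MPC) are often designed to be robust, although the terminal controller is never applied. This paper determines how much of that robustness reaches the closed loop. We consider linear systems, quadratic costs, and convex constraints under which the shifted plan stays feasible. If the terminal ingredients certify an $\ell_2$ gain $\gamma$, then nominal MPC with horizon $L$ has gain at most $\sqrt{L+1}\,\gamma$. For every $L$, no smaller plant-independent factor is valid. We then consider an unknown linear plant with noisy input-output data. Suppose that the terminal design program of Yang, Bai, Wang, and Shi is strictly feasible at $\sqrt{L+1}$ times the actual noise bound. Then a regularized one-step MPC scheme exponentially stabilizes every consistent plant on an explicit region, up to an error proportional to the online noise bound. The scheme uses tightened constraints, one Hankel parametrization per prediction step, and regularization weights given by the multipliers of the program. Over the class of ellipsoidal noise bounds and multi-experiment data considered here, no smaller inflation of the noise bound suffices. For the usual full-depth parametrization, no fixed inflation suffices.

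## I. Introduction

Stability of model predictive control (MPC) is usually obtained from a terminal cost, a terminal set, and a terminal controller [2]. The resulting loop tolerates small perturbations, but the known margins involve continuity and growth constants of the plant [3], [4]. Min-max schemes can preserve the $\ell_2$ gain of an $\mathcal H_\infty$ terminal controller by solving a game online [5], [6]. The scheme in common use optimizes a disturbance-free prediction, and it is much less clear what a robust terminal design gives to that scheme.

This question is pressing in data-driven MPC, where predictions are formed from measured trajectories [7], [8]. For noisy data, practical stability was proved with terminal equality constraints in [9] and without terminal ingredients in [11]. Terminal ingredients were designed from data in [10]. Yang, Bai, Wang, and Shi [1] recently gave a semidefinite program (SDP) whose solution yields terminal ingredients for all plants consistent with noisy data. They also proved local practical stability of a regularized one-step scheme that uses these ingredients.

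The two halves of [1] are of different kinds. The SDP can be checked at the actual noise level. The stability theorem requires the noise to lie below a threshold that depends on the unknown plant, as in [9], [11]. Berberich et al. [12] point out that such guarantees are qualitative, and ask for their constants to be inferred from data. Regularization does have an exact robustness interpretation [13], but that result concerns a single open-loop problem.

The difficulty is that the optimizer may move far from the terminal controller, and may revise its plan in a way that reinforces later disturbances. We handle this with a Lyapunov function that depends on those later disturbances. The contributions are as follows.

1. For linear-quadratic MPC with convex constraints and a feasible warm start, we bound the closed-loop $\ell_2$ gain by $\sqrt{L+1}$ times the gain certified by the terminal ingredients. We also obtain the factor for damped plan updates. Both factors are optimal for every horizon (Theorems 1 and 3).
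2. We prove that strict feasibility of the SDP of [1] at $\sqrt{L+1}$ times the noise bound certifies a regularized scheme with a stagewise Hankel parametrization and tightened constraints. On an explicit sublevel set, we obtain recursive feasibility, constraint satisfaction, and input-to-state stability. Without online noise, the realized cost is at most twice the initial optimal value (Theorem 2). No constraint qualification or further smallness of the offline noise is needed.
3. We show that this inflation cannot be lowered within our class of data and noise bounds (Theorem 3). We also show that no fixed inflation certifies the full-depth scheme of [1] (Proposition 1).

Section II states the problem, and Section III contains the results. Section IV gives the extremal examples, and Section V concludes. The remaining proofs are in the Appendix.

*Notations:* We write $(a;b)$ for vertical stacking, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_P^2=x^\top Px$ for $P\succeq0$. The integers in $[a,b]$ form the set $\mathbb I_{[a,b]}$. Blocks determined by symmetry are marked $*$.

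## II. Preliminaries

### A. System Description

Let $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$. The extended state is $\xi_k=(u_{[k-l,k-1]};y_{[k-l,k-1]})\in\mathbb R^{n_\xi}$, and we call $\zeta_k=(\xi_k;u_k;y_k)$ a *window*. The plant is

$$y_k=\Delta\,(\xi_k;u_k),\qquad \xi_{k+1}=A'\xi_k+B'u_k+Ty_k. \tag{1}$$

The matrix $\Delta$ is unknown. The known matrices $A',B',T$ shift the stored samples, so that $T^\top\xi_{k+1}=y_k$. Every linear time-invariant system with lag at most $l$ satisfies an equation of this form.

Online, we measure $\tilde y_k=y_k+\varepsilon_k$ with $\|\varepsilon_k\|\le\bar\varepsilon_{on}$. The measured extended state and window are $\tilde\xi_k$ and $\tilde\zeta_k$. The stage cost is $\ell(u,y)=\|u\|_R^2+\|y\|_Q^2$ with $Q,R\succ0$.

### B. Offline Data and Consistent Models

The data are $N$ noisy windows from one or several experiments, collected in $H=[\tilde\zeta^d_1\ \cdots\ \tilde\zeta^d_N]$. For a single trajectory, $H$ is the Hankel matrix of depth $l+1$, up to the order of its rows.

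**Assumption 1.** We have $\tilde\zeta_i^d=\zeta_i^d+e_i$, where $\zeta_i^d$ is a window of (1) and $e_ie_i^\top\preceq\Theta$. The known matrix $\Theta$ satisfies $\Theta\succeq\mathrm{blkdiag}(0,\epsilon I_{n_y})$ for some $\epsilon>0$.

With $\mathcal R_\Delta=[-\Delta\ \ I]$, the true plant belongs to

$$\Sigma_\Delta=\big\{\Delta:\ \mathcal R_\Delta\big(\tilde\zeta_i^d(\tilde\zeta_i^d)^\top-\Theta\big)\mathcal R_\Delta^\top\preceq0,\ i\in\mathbb I_{[1,N]}\big\}. \tag{2}$$

For output noise bounded by $\bar\varepsilon_{off}$, take $\Theta$ to be $(l+1)\bar\varepsilon_{off}^2$ times the projection onto the output coordinates. Then (2) is the uncertainty set of [1]. Replacing $\Theta$ by $\kappa^2\Theta$ multiplies the noise bound by $\kappa$.

### C. Problem Formulation

Let $\mathbb U$ and $\mathbb Y$ be closed convex sets with the origin in their interiors. We require $(u_t,\tilde y_t)\in\mathbb U\times\mathbb Y$. To constrain the true output, one shrinks $\mathbb Y$ by $\bar\varepsilon_{on}$. Let $\mathbb X$ be the set of extended states whose newest input-output pair lies in $\mathbb U\times\mathbb Y$.

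The problem is the following: *find the least $\kappa$ such that a successful terminal design at $\kappa$ times the noise bound guarantees that regularized MPC stabilizes every plant in $\Sigma_\Delta$ under the constraints.*

## III. Main Results

Sections III-A and III-B describe the offline design and the online scheme. Section III-C gives the square-root law for general linear MPC, and Section III-D applies it to the scheme. Section III-E states the converse results, and Section III-F compares with earlier work.

### A. Terminal Design at an Inflated Noise Level

For $\kappa\ge1$ and multipliers $\lambda_i\ge0$, put

$$\mathcal N=\sum_{i=1}^N\lambda_i\big(\tilde\zeta_i^d(\tilde\zeta_i^d)^\top-\kappa^2\Theta\big),\qquad \Gamma=\begin{bmatrix}0&-T\\ I_{n_\xi+n_u}&0\end{bmatrix}.$$

The offline problem is to find $X\succ0$, $Y$, and $\lambda_i\ge0$ such that

$$\begin{bmatrix}\mathrm{blkdiag}(X,0)+\Gamma\mathcal N\Gamma^\top&*&*\\ \big[(A'X+B'Y)^\top\ \ X\ \ Y^\top\big]&X&*\\ 0&(Q^{1/2}T^\top X;\,R^{1/2}Y)&I\end{bmatrix}\succ0. \tag{3}$$

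For $\kappa=1$, this is the SDP of [1, Theorem 1] with a strict inequality. It rests on the matrix S-procedure [14], [15]. We set $P=X^{-1}-TQT^\top$, $K=YX^{-1}$, and $\Lambda=\mathrm{diag}(\lambda_i)$.

**Lemma 1.** Let Assumption 1 hold and $\kappa>1$. Given $X\succ0$, $Y$, and $\lambda_i\ge0$, inequality (3) holds if and only if:

1. $P\succ K^\top RK$;
2. $\mathcal N$ has $n_\xi+n_u$ positive and $n_y$ negative eigenvalues;
3. for all $(\xi;y)\ne0$, with $u=K\xi$, $\zeta=(\xi;u;y)$, and $\xi^+=A'\xi+B'u+Ty$,

$$\|\xi^+\|_P^2+\ell(u,y)+\zeta^\top\mathcal N^{-1}\zeta<\|\xi\|_P^2. \tag{4}$$

*Proof:* See Appendix A.

Since (4) is strict, we can compute $\rho\in(0,1)$ such that it still holds with $\rho^2\|\xi\|_P^2$ on the right. We choose $r>0$ such that $\Sigma_f=\{\xi:\|\xi\|_P^2\le r\}\subseteq\mathbb X$.

### B. Data-Driven MPC with Multiplier-Weighted Regularization

Choose a horizon $L\ge1$ and $\mu\in(0,1]$, and put $\mu_k=\mu(1-\rho^k)$. The online problem is

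$$\begin{aligned}V_L(\tilde\xi_t)=\min\ &\sum_{k=0}^{L-1}\big(\ell(\bar u_k,\bar y_k)+\|\alpha_k\|^2\big)+\|\bar\xi_L\|_P^2\\ \text{s.t. }&(\bar\xi_k;\bar u_k;\bar y_k)=H\Lambda^{1/2}\alpha_k,&&k\in\mathbb I_{[0,L-1]},\\ &\bar\xi_{k+1}=A'\bar\xi_k+B'\bar u_k+T\bar y_k,&&k\in\mathbb I_{[0,L-1]},\\ &\bar\xi_k+\mu_k\Sigma_f\subseteq\mathbb X,&&k\in\mathbb I_{[1,L-1]},\\ &\bar\xi_0=\tilde\xi_t,\qquad\bar\xi_L\in(1-\mu_L)\Sigma_f.\end{aligned} \tag{5}$$

We set $V_L=\infty$ where (5) is infeasible. Three comments are in order.

1. The multipliers of (3) fix the regularization, so there is no weight to tune. No slack variable is needed.
2. Each prediction step has its own coefficient vector, as in the segmented schemes of [17]. The full-depth parametrization of [1], [8] instead uses shifted copies of one vector.
3. The tightening follows [18]. For polyhedral $\mathbb U$ and $\mathbb Y$, problem (5) is a convex quadratically constrained quadratic program. If there are no constraints, we omit the set constraints and put $r=\infty$.

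**Algorithm 1.** *Offline:* solve (3) with $\kappa^2\ge L+1$, and choose $\rho,r,\mu$. *Online:* at each time $t$, solve (5) and apply $u_t=\bar u_0^*$.

### C. The Gain Inherited from the Terminal Ingredients

This subsection concerns an arbitrary linear system

$$x_{t+1}=Ax_t+Bu_t+Ed_t,\qquad z_t=Cx_t+Du_t+Fd_t, \tag{6}$$

with disturbance $d$ and stage cost $\|z\|^2$.

**Assumption 2.** There are $P\succeq0$, $K$, $\gamma>0$, and a diagonal $W\succeq I$ such that, for all $x$ and $d$, with $u=Kx$,

$$\|x^+\|_P^2+\|z\|_W^2\le\|x\|_P^2+\gamma^2\|d\|^2. \tag{7}$$

For $W=I$, this is the usual certificate that $K$ achieves the $\ell_2$ gain $\gamma$. A general $W$ is needed only to reach the exact threshold in Theorem 2.

A *segment* $\pi$ is a solution of (6) over $L$ steps. Segments form a vector space, on which

$$J(\pi)=\sum_{k=0}^{L-1}\|z_k(\pi)\|^2+\|x_L(\pi)\|_P^2$$

is a nonnegative quadratic form. We denote its bilinear form by $\langle\cdot,\cdot\rangle$. A segment depends linearly on its initial state, its offsets $c_k=u_k-Kx_k$, and its disturbances. A *plan* is a segment with zero disturbances.

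At time $t$, the controller selects a plan $\pi_t$ starting at $x_t$ and applies its first input. If $\pi_t$ has offsets $(c_0,\dots,c_{L-1})$, the *warm start* $\pi^c_{t+1}$ is the plan starting at $x_{t+1}$ with offsets $(c_1,\dots,c_{L-1},0)$.

**Theorem 1.** Let Assumption 2 hold, and let $\tau_0,\dots,\tau_n>0$. Suppose that

$$J(\pi_t)+\tau_tJ(\pi_t-\pi_t^c)\le J(\pi_t^c),\qquad t\in\mathbb I_{[1,n]}. \tag{8}$$

Let $\beta\ge\sum_{s=\max\{0,t-L+1\}}^t1/\tau_s$ for all $t\in\mathbb I_{[0,n]}$. Then

$$\sum_{t=0}^{n-1}\|z_t\|_{W_\beta}^2+J(\pi_n)\le(1+\tau_0)J(\pi_0)+(1+\beta)\gamma^2\sum_{t=0}^{n-1}\|d_t\|^2, \tag{9}$$

where $W_\beta=(1+\beta)(\beta I+W^{-1})^{-1}\succeq I$.

*Proof:* See Appendix B.

The proof tracks the cost that the current plan would incur, with feedback $K$ around it, under the next $L$ actual disturbances. Each disturbance is charged once when it enters the horizon. It is charged once more for each of the $L$ re-optimizations made before it occurs.

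**Corollary 1 (square-root law).** Let Assumption 2 hold and $\omega\in(0,2)$. For $t\ge1$, let $\pi_t^*$ minimize $J$ over a convex set of plans from $x_t$ that contains $\pi_t^c$, and let

$$\pi_t=(1-\omega)\pi_t^c+\omega\pi_t^*. \tag{10}$$

Then the closed-loop $\ell_2$ gain from $d$ to $z$ is at most $\sqrt{1+L/\tau}\,\gamma$, where $\tau=(2-\omega)/\omega$. In particular, standard MPC ($\omega=1$) satisfies

$$\sum_{t<n}\|z_t\|^2\le2J(\pi_0)+(L+1)\gamma^2\sum_{t<n}\|d_t\|^2\qquad\text{for all }n.$$

*Proof:* Put $\chi=\pi_t^*-\pi_t^c$. Optimality gives $\langle\pi_t^*,\chi\rangle\le0$, that is, $\langle\pi_t^c,\chi\rangle\le-J(\chi)$. Hence

$$J(\pi_t)-J(\pi_t^c)\le-\omega(2-\omega)J(\chi)=-\tau J(\pi_t-\pi_t^c).$$

Apply Theorem 1 with $\tau_t=\tau$ and $\beta=L/\tau$. $\square$

**Remark 1.** If the warm start is kept at time $t$, then (8) holds with arbitrarily large $\tau_t$. Re-optimizing only at every $j$th step, and following the warm start in between, therefore gives the factor $\sqrt{1+\lceil L/j\rceil}$.

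### D. Recursive Feasibility and Stability

Define

$$\bar V=\mu^2(1-\rho)^2(\kappa-1)^2(1-\kappa^{-2})\,r. \tag{11}$$

**Theorem 2.** Let Assumption 1 hold, and let (3) be feasible with $\kappa^2\ge L+1$. There are constants $c>0$ and $\varrho\in(0,1)$, computable from the offline design, with the following property. Apply Algorithm 1 to any plant in $\Sigma_\Delta$, and suppose that

$$\sqrt{2V_L(\tilde\xi_0)}+c\,\bar\varepsilon_{on}\le\sqrt{\bar V}.$$

Then (5) is feasible at all times, $(u_t,\tilde y_t)\in\mathbb U\times\mathbb Y$ for all $t\ge0$, and

$$\|\xi_t\|\le c\varrho^t\|\xi_0\|+c\,\bar\varepsilon_{on}. \tag{12}$$

If $\bar\varepsilon_{on}=0$, then moreover

$$\sum_{t=0}^\infty\ell(u_t,y_t)\le\Big(1+\frac1{\kappa^2-L}\Big)V_L(\xi_0)\le2V_L(\xi_0). \tag{13}$$

*Proof:* See Appendix C.

The proof shows that $V_L(\xi)\le\|\xi\|_P^2$ on $\Sigma_f$, so the region $\{2V_L\le\bar V\}$ is a neighborhood of the origin. Without constraints, $\bar V=\infty$ and the result is global. The offline noise leaves no residual error in (12).

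Appendix C identifies (5) with nominal MPC for a system of the form (6) that is computed from the data. The damped update (10) can therefore be implemented, and it removes the need for inflation.

**Corollary 2.** Let Assumption 1 hold, let (3) be feasible for some $\kappa>1$, and let $\bar\varepsilon_{on}=0$. For any $L$, put $\tau=\max\{1,L/(\kappa^2-1)\}$. Start from the optimal plan, and use (10) with $\omega=2/(1+\tau)$. If $(1+\tau)V_L(\xi_0)\le\bar V$, then for every plant in $\Sigma_\Delta$ the scheme remains feasible, the constraints hold, and

$$\sum_{t\ge0}\ell(u_t,y_t)\le(1+\tau)V_L(\xi_0).$$

In particular, $\xi_t\to0$.

*Proof:* See Appendix C.

Because (3) is strict, feasibility at $\kappa=1$ implies feasibility for some $\kappa>1$.

### E. Sharpness

**Theorem 3.** Fix any $L\ge1$.

1. For every $\omega\in(0,2)$, the factor $\sqrt{1+L/\tau}$ in Corollary 1 cannot be lowered, even for unconstrained systems with scalar $u$, $d$, and $z$.
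2. For every $\kappa\in[1,\sqrt{L+1})$, there are a single-input single-output plant, data satisfying Assumption 1, weights $Q,R$, and a solution of (3) for which the unconstrained scheme (5), without online noise, has a line of closed-loop equilibria.

*Proof:* See Sections IV-A and IV-B.

The factor in part 1 is unbounded as $\omega\to2$. Thus merely not increasing the cost of the warm start, as in suboptimal MPC [19], gives no plant-independent margin.

The next result explains why (5) departs from the online problem of [1].

**Proposition 1.** For every $L\ge2$ and $\kappa\ge1$, there are a scalar plant and one trajectory with bounded output noise such that:

- the input is persistently exciting of the order required in [1];
- (3) is feasible with the matrix $\Theta$ of [1];
- the scheme of [1] has unbounded solutions from arbitrarily small initial conditions, for all terminal ingredients and positive regularization weights.

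*Proof:* See Section IV-C.

### F. Discussion and Comparison with Existing Schemes

To our knowledge, Corollary 1 is the first sharp plant-independent comparison between the gain of nominal MPC and the gain certified by its terminal ingredients. It applies to any quadratic stage cost. Other approaches obtain robustness by changing the cost, either penalizing only the offsets from $K$ [18] or selecting the cost through a robustness test [20]. Averaging successive plans to reduce sensitivity to prediction errors also appears in online optimization [21].

Compared with [1], [9], [11], [12], Theorem 2 replaces an unknown noise threshold by a feasibility test. Certified data-driven schemes of other types exist. The min-max scheme of [22] solves an SDP online. The tube scheme of [23] confines the Hankel coefficients to a simplex and obtains practical stability, with a residual that depends on the offline data. Theorem 2 shows that quadratic regularization, together with a standard tightening, is enough, and it determines the worst-case price in noise level.

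The results have three limitations.

- Feasibility of (3) requires the noise-free regressors $(\xi_i^d;u_i^d)$ to span $\mathbb R^{n_\xi+n_u}$. For a minimal plant of order $n_x$, this forces $n_x=ln_y$, a known restriction of extended-state designs.
- The value $V_L$ in (13) includes the regularization.
- Theorem 3 is a worst-case statement. Its plants have high order, and its data are separate short experiments with $\Theta$ supported on the newest output. A particular data set, noise model, or solution of (3) may need less inflation.

## IV. Examples

### A. Systems That Approach the Bound

We prove part 1 of Theorem 3. Put $g=\sqrt{1+L/\tau}$ and $s=\tau(g-1)$, so that $L=(g+1)s$. For an integer $h\ge1$, let

$$p_j=-gs/h\quad(0\le j<h),\qquad p_j=1\quad(h\le j<h+L),$$

and let $p_j=0$ otherwise. Then $\sum_jp_j=s$ and $\|p\|^2=L+g^2s^2/h$.

Let $l=h+L-1$. Consider the system whose state is the extended state $\xi_t$, with

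$$y_t=d_t,\qquad z_t=y_{t-h}+\sum_{j=0}^lp_ju_{t-j}. \tag{14}$$

Let $\hat z_j(\xi)$ be the output after $j$ steps when all current and future $u$ and $d$ vanish. Write $u_{-j}$ and $y_{-j}$ for the entries of $\xi$. For $m>0$, take $K=0$ and

$$\|\xi\|_{P_0}^2=\sum_{j\ge0}\hat z_j(\xi)^2+m\sum_{j=1}^{L-1}(L-j)u_{-j}^2.$$

Since $\hat z_h=\sum_{j=1}^{L-1}u_{-j}$, a step with $u=0$ gives

$$\|\xi^+\|_{P_0}^2+z^2-\|\xi\|_{P_0}^2=d^2+\sum_{j=1}^{L-1}\big(2du_{-j}-mu_{-j}^2\big)\le\gamma^2d^2,$$

where $\gamma^2=1+(L-1)/m$. Thus Assumption 2 holds with $W=I$.

The plan with inputs $\bar u_0,\dots,\bar u_{L-1}$ has the strictly convex cost

$$\sum_{j\ge0}\Big(\hat z_j(\xi)+\sum_kp_{j-k}\bar u_k\Big)^2+m\sum_{k=1}^{L-1}k\,\bar u_k^2.$$

As $m\to\infty$, its minimizer tends to $\bar u_0^*=-\sum_jp_j\hat z_j/\|p\|^2$ and $\bar u_k^*=0$ for $k\ge1$.

Let $d\equiv1$, and seek a constant plan satisfying (10). This is a square linear system whose coefficients converge as $m\to\infty$. In the limit system, $\bar u_k=(1-\omega)\bar u_{k+1}$ for $k\ge1$, with $\bar u_L=0$, so these inputs vanish.

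With constant past input $\bar u_0$, we have $\hat z_j=\mathbf 1_{j<h}+\bar u_0\sum_{i>j}p_i$. Therefore

$$\sum_jp_j\hat z_j=-gs+\tfrac12\bar u_0\big(s^2-\|p\|^2\big).$$

The remaining equation $\bar u_0=\omega\bar u_0^*$ has the unique solution

$$\bar u_0=\frac{2gs}{\tau\|p\|^2+s^2}.$$

Hence the linear system is nonsingular for large $m$, and its solution converges to this one.

As $h\to\infty$, the denominator tends to $\tau L+s^2=2\tau gs$. The stationary output $z=1+s\bar u_0$ thus tends to $1+s/\tau=g$. Taking first $h$ and then $m$ large makes $z/\gamma$ arbitrarily close to $g$.

Finally, the closed loop is linear. Its step response from rest differs from the stationary solution by a disturbance-free solution, whose output is square summable by (9). The $\ell_2$ gain is therefore at least the stationary value of $z$. $\square$

### B. The Inflation Cannot Be Reduced

We prove part 2 of Theorem 3. A solution of (3) remains a solution when $\kappa$ decreases, so we may assume $\kappa>1$. Take the preceding example with $\omega=1$, and fix $h,m$ such that its stationary output exceeds $\kappa\gamma$.

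Write the output in (14) as $z=a^\top(\xi;u)$. For $\epsilon>0$, set

$$Q=R=\epsilon,\qquad K=0,\qquad P=P_0+\epsilon P_1,\qquad\Psi=(aa^\top+\epsilon I)^{-1},$$

where $\|\xi\|_{P_1}^2=2\sum_{j=1}^l(l+1-j)(u_{-j}^2+y_{-j}^2)$.

Let $N=2l+1$. Choose an orthonormal basis $o_1,\dots,o_N$ whose vectors have equal inner products with $\Psi^{1/2}a$, and put $Z_i=\sqrt N\,\Psi^{1/2}o_i$. Then

$$\frac1N\sum_iZ_iZ_i^\top=\Psi,\qquad(a^\top Z_i)^2=a^\top\Psi a<1.$$

Take the data $\tilde\zeta_i^d=(Z_i;0)$ and the multipliers $\lambda_i=1/N$. Problem (5) then enforces $\bar y_k=0$, and

$$\|\alpha_k\|^2=\big(a^\top(\bar\xi_k;\bar u_k)\big)^2+\epsilon\|(\bar\xi_k;\bar u_k)\|^2.$$

As $\epsilon\to0$, its linear control law converges to that of Section IV-A. Its stationary output $g_\epsilon$ under $y\equiv1$ therefore converges to a number larger than $\kappa\gamma$.

Let the plant be $y_t=a^\top(\xi_t;u_t)/g_\epsilon$, and let $\Theta=\mathrm{blkdiag}(0,g_\epsilon^{-2})$. Assumption 1 holds because $|a^\top Z_i|<1$. We have $\mathcal N=\mathrm{blkdiag}(\Psi,-\kappa^2g_\epsilon^{-2})$.

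For $u=0$, the definition of $P_1$ gives $\|\xi^+\|_{P_1}^2=\|\xi\|_{P_1}^2-2\|\xi\|^2+2ly^2$. The left side of (4) minus its right side is thus at most

$$-\epsilon\|\xi\|^2+\big(\gamma^2+(2l+1)\epsilon-g_\epsilon^2/\kappa^2\big)y^2.$$

This form is negative definite for small $\epsilon$. By Lemma 1, $X=(P+TQT^\top)^{-1}$ and $Y=0$ solve (3).

The stationary solution has $y\equiv1$ and $a^\top(\xi;u)=g_\epsilon$, so it satisfies the plant equation. It and all its multiples are closed-loop equilibria. $\square$

### C. The Full-Depth Parametrization

We prove Proposition 1. Consider $y_{k+1}=2y_k+u_k$ with $l=1$, and record the times $0,\dots,n$, where $n=2L+5$. Start at $y_0^d=0$, and let the only nonzero inputs be

$$u^d_{L+1}=\bar\varepsilon_{off},\qquad u^d_{L+2}=-2\bar\varepsilon_{off},\qquad u^d_{n-2}=1.$$

The only nonzero outputs are $y^d_{L+2}=\bar\varepsilon_{off}$, $y^d_{n-1}=1$, and $y_n^d=2$. Let the noise cancel the first of these and vanish elsewhere.

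The first $L+2$ columns of the input Hankel matrix of depth $L+2$ form an anti-triangular matrix with nonzero antidiagonal. This gives the order of excitation required in [1].

The last three windows are noise-free, and their regressors are the unit vectors of $\mathbb R^3$. Give them a common multiplier $\lambda$, and give the other windows multiplier zero. The gain $K=[-2\ \ {-4}]$ yields a nilpotent closed-loop matrix $A_K$. Choose $X\succ0$ with

$$A_K^\top X^{-1}A_K\prec X^{-1}-TQT^\top-K^\top RK.$$

At $\Theta=0$, the term $f^\top\mathcal Nf$ in inequality (15) of Appendix A equals $\lambda\|b-\Delta^\top T^\top p\|^2$. Where this term vanishes, (15) is equivalent to the preceding Lyapunov inequality. By Finsler's lemma, (15), and hence (3), holds for large $\lambda$. The three windows do not depend on $\bar\varepsilon_{off}$, so (3) remains feasible for the given $\kappa$ when $\bar\varepsilon_{off}>0$ is small.

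The scheme of [1] imposes $(\bar u;\bar y+\sigma)=(H_{L+1}(u^d);H_{L+1}(\tilde y^d))\alpha$, where $H_{L+1}$ denotes the Hankel matrix of depth $L+1$. It penalizes $\alpha$ and the slack $\sigma$ quadratically. The first row of $H_{L+1}(\tilde y^d)$ is zero because $L\ge2$. The measurement thus enters only through $\sigma_{-1}=-\tilde y_{t-1}$, which adds a constant to the cost.

Consequently, the applied inputs do not depend on the measured outputs. Two runs with the same $u_{-1}$ and different $y_{-1}$ separate at rate $2^t$, so at least one is unbounded. $\square$

This does not contradict [1]. Its noise threshold depends on the noise-free data, which here vary with $\bar\varepsilon_{off}$.

## V. Conclusion

Nominal linear-quadratic MPC with convex constraints and a feasible warm start inherits the $\ell_2$ gain certified by its terminal ingredients up to the factor $\sqrt{L+1}$. This factor is optimal among plant-independent factors. For the stagewise data-driven scheme (5), the same factor turns a strictly feasible terminal design into a closed-loop certificate at the actual noise level. It remains open to find a comparable certificate for the full-depth parametrization under a quantitative excitation condition.

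## Appendix

### A. Proof of Lemma 1

Put $M=P-K^\top RK$. By Schur complements, (3) is equivalent to $M\succ0$ together with

$$p^\top Xp+f^\top\mathcal Nf>\|e\|_{M^{-1}}^2\qquad\text{for all }(p;b)\ne0, \tag{15}$$

where $f=(b;-T^\top p)$ and $e=(A'+B'K)^\top p+[I\ \ K^\top]b$.

Suppose that (15) holds. Taking $p=0$ shows that $\mathcal N$ is positive definite on a subspace of dimension $n_\xi+n_u$. In particular, $\sum_i\lambda_i>0$. For the true plant, (2) and Assumption 1 give

$$\mathcal R_\Delta\mathcal N\mathcal R_\Delta^\top\preceq-(\kappa^2-1)\Big(\sum_i\lambda_i\Big)\mathcal R_\Delta\Theta\mathcal R_\Delta^\top\prec0.$$

This proves condition 2.

It remains to show that (15) and (4) are equivalent under conditions 1 and 2. We use the dualization lemma [16]. It states that if $\Pi$ is symmetric and nonsingular, and a subspace $\mathcal U$ has dimension equal to the number of negative eigenvalues of $\Pi$, then $\Pi$ is negative definite on $\mathcal U$ if and only if $\Pi^{-1}$ is positive definite on $\mathcal U^\perp$.

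Take $\Pi=\mathrm{blkdiag}(X^{-1},\mathcal N^{-1},-M)$, and let $\mathcal U$ consist of the vectors $(\xi^+;\zeta;\xi)$ in condition 3. Its dimension is $n_\xi+n_y$, as required. The space $\mathcal U^\perp$ consists of the vectors $(p;f;-e)$, so positivity on it is (15). Negativity on $\mathcal U$ is (4), because $\|\xi^+\|_{X^{-1}}^2=\|\xi^+\|_P^2+\|y\|_Q^2$. $\square$

### B. Proof of Theorem 1

Fix the realized disturbances $d_0,\dots,d_{n-1}$, and set $d_t=0$ for $t\ge n$. Let $\phi_t$ be the segment with zero initial state, zero offsets, and disturbances $d_t,\dots,d_{t+L-1}$. Summing (7) gives

$$\sum_{k<L}\|z_k(\phi_t)\|_W^2+\|x_L(\phi_t)\|_P^2\le\gamma^2\sum_{k<L}\|d_{t+k}\|^2. \tag{16}$$

Let $\pi_0^c$ be the zero segment, and define

$$\chi_t=\pi_t-\pi_t^c,\qquad\psi_t=\pi_t+\phi_t,\qquad\psi_t^c=\pi_t^c+\phi_t.$$

*Shifting.* For $t<n$, the first step of $\psi_t$ is the actual closed-loop step. Compare initial states, offsets, and disturbances. The segment $\psi_{t+1}^c$ is $\psi_t$ with that step removed and one step appended, which uses $u=Kx$ and the disturbance $d_{t+L}$. Call the output of the appended step $b_{t+L}$. By (7),

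$$J(\psi_{t+1}^c)+\|z_t\|^2+\|b_{t+L}\|_{W-I}^2\le J(\psi_t)+\gamma^2\|d_{t+L}\|^2. \tag{17}$$

For $t<L$, put $b_t=z_t(\phi_0)$. Since $\psi_0^c=\phi_0$, inequality (16) gives

$$J(\psi_0^c)+\sum_{t<L}\|b_t\|_{W-I}^2\le\gamma^2\sum_{t<L}\|d_t\|^2. \tag{18}$$

*Re-optimizing.* For $t\ge1$, condition (8) gives

$$J(\psi_t)-J(\psi_t^c)=J(\pi_t)-J(\pi_t^c)+2\langle\chi_t,\phi_t\rangle\le-\tau_tJ(\chi_t)+2\langle\chi_t,\phi_t\rangle.$$

Apply $2a^\top f\le\tau_t\|a\|_{W^{-1}}^2+\|f\|_W^2/\tau_t$ to each output term of the inner product. Apply $2a^\top Pf\le\tau_t\|a\|_P^2+\|f\|_P^2/\tau_t$ to its terminal term. With (16), we obtain

$$J(\psi_t)+\tau_t\sum_{k<L}\|z_k(\chi_t)\|_{I-W^{-1}}^2\le J(\psi_t^c)+\frac{\gamma^2}{\tau_t}\sum_{k<L}\|d_{t+k}\|^2. \tag{19}$$

For $t=0$, the same bound holds with $(1+\tau_0)J(\pi_0)$ added on the right, because $\chi_0=\pi_0$.

*Summing.* Add (18), (17) for $t<n$, and (19) for $t\le n$. The $J$ terms telescope, and $J(\psi_n)=J(\pi_n)$ because $\phi_n=0$. Each $\|d_t\|^2$ with $t<n$ receives a coefficient of at most $(1+\beta)\gamma^2$. After dropping nonnegative terms, the right side of (9) therefore bounds

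$$J(\pi_n)+\sum_{t<n}\Big(\|z_t\|^2+\|b_t\|_{W-I}^2+\sum_s\tau_s\|z_{t-s}(\chi_s)\|_{I-W^{-1}}^2\Big), \tag{20}$$

where $s$ runs from $\max\{0,t-L+1\}$ to $t$.

The shift relation also gives $z_t=b_t+\sum_sz_{t-s}(\chi_s)$ over the same range. Consider one coordinate $z=b+\sum_sa_s$ of this identity, and let $w$ be the corresponding entry of $W$. By Cauchy-Schwarz,

$$z^2\le(w^{-1}+\beta)\Big(wb^2+\sum_s\tau_sa_s^2\Big).$$

The contribution of this coordinate to (20) is thus

$$z^2+(1-w^{-1})\Big(wb^2+\sum_s\tau_sa_s^2\Big)\ge\frac{1+\beta}{\beta+w^{-1}}\,z^2.$$

This proves (9). $\square$

### C. Proofs of Theorem 2 and Corollary 2

Write $\nu=\bar\varepsilon_{on}$, $V_t=V_L(\tilde\xi_t)$, and $\ell_t=\ell(u_t,\tilde y_t)$. Steps 1–3 use only $\kappa>1$.

**Step 1: The scheme is nominal MPC for a system of the form (6).** Put $S=H\Lambda H^\top$ and $\bar\Theta=(\sum_i\lambda_i)\Theta$. These matrices are positive semidefinite. They have no common null vector, since $\mathcal N=S-\kappa^2\bar\Theta$ is nonsingular. Hence one invertible matrix $\Xi$ makes both diagonal:

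$$\Xi S\Xi^\top=\mathrm{blkdiag}(S_+,S_-),\qquad\Xi\bar\Theta\Xi^\top=\mathrm{blkdiag}(\Theta_+,\Theta_-).$$

By Lemma 1, we may order the coordinates so that $S_+-\kappa^2\Theta_+\succ0$ and $\Upsilon=\kappa^2\Theta_--S_-\succ0$, where $\Upsilon$ has size $n_y$. With $(\eta_+;\eta_-)=\Xi\zeta$,

$$\zeta^\top\mathcal N^{-1}\zeta=\|\eta_+\|_{(S_+-\kappa^2\Theta_+)^{-1}}^2-\|\eta_-\|_{\Upsilon^{-1}}^2.$$

At $\xi=0$ and $u=0$, inequality (4) shows that the square map $y\mapsto\eta_-$ is injective. Therefore

$$\eta_-=S_-^{1/2}v+\Upsilon^{1/2}d \tag{21}$$

determines $y$ linearly from $(\xi,u,v,d)$. Together with the shift in (1), this defines a system (6) with state $\xi$, input $(u;v)$, disturbance $d$, and output

$$z=(R^{1/2}u;\ Q^{1/2}y;\ S_+^{-1/2}\eta_+;\ v).$$

The least value of $\|\alpha\|^2$ subject to $H\Lambda^{1/2}\alpha=\zeta$ depends only on $\zeta$ and the Gram matrix $S$. It equals

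$$\|S_+^{-1/2}\eta_+\|^2+\min\{\|v\|^2:\ S_-^{1/2}v=\eta_-\},$$

and the two minimizations are feasible for the same $\zeta$. Thus (5) minimizes $J$ over a convex set of plans of this system.

Under the feedback $(u;v)=(K\xi;0)$, inequality (4) gives Assumption 2 with $\gamma=1$ and

$$W=\mathrm{blkdiag}\big(I,\ S_+(S_+-\kappa^2\Theta_+)^{-1},\ wI\big)$$

for every $w\ge1$. Let $A_K$ be the state matrix under this feedback. The choice of $\rho$ and (4) also give $\|A_K\xi\|_P\le\rho\|\xi\|_P$ and $\|Ed\|_P\le\|d\|$.

In closed loop, take $v_t$ from the first step of the selected plan. Define $d_t$ by (21) for the measured window $\tilde\zeta_t$. Then $\tilde\xi_t$ is exactly the state of this system.

**Step 2: Bounds on the disturbance.** Fix $\Delta\in\Sigma_\Delta$, and write $\mathcal R_\Delta\Xi^{-1}=[\mathcal R_+\ \ \mathcal R_-]$. Summing (2) with weights $\lambda_i$ gives

$$\mathcal R_+(S_+-\Theta_+)\mathcal R_+^\top\preceq\mathcal R_-(\Theta_--S_-)\mathcal R_-^\top.$$

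Since $S_+-\Theta_+\succ0$, a left null vector of $\mathcal R_-$ also annihilates $\mathcal R_+$. As $\mathcal R_\Delta$ has full row rank, $\mathcal R_-$ is invertible.

Put $\Omega=-\mathcal R_-^{-1}\mathcal R_+$. True windows satisfy $\eta_-=\Omega\eta_+$, and the last inequality is equivalent to

$$\kappa^2\Omega(S_+-\Theta_+)\Omega^\top+(\kappa^2-1)S_-\preceq\Upsilon.$$

Hence the matrix

$$G=\Upsilon^{-1/2}\big[\kappa\Omega(S_+-\Theta_+)^{1/2}\ \ \ -\sqrt{\kappa^2-1}\,S_-^{1/2}\big]$$

has norm at most one. For the measured window at time $t$, define

$$q_t=\Big((S_+-\Theta_+)^{-1/2}\eta_+;\ \frac{\kappa}{\sqrt{\kappa^2-1}}v_t\Big).$$

Equation (21) becomes $\kappa d_t=Gq_t+\kappa\Upsilon^{-1/2}(\eta_--\Omega\eta_+)$. The last term depends only on the online noise in the window. Since $\|G\|\le1$ bounds $\Omega$ uniformly, there is a computable $c_1$, independent of $\Delta$, such that

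$$\kappa\|d_t\|\le\|q_t\|+c_1\nu. \tag{22}$$

Split $q_t$ into its planned part and the part caused by $d_t$. The planned part has norm at most $\kappa\sqrt{V_t/(\kappa^2-1)}$, because $S_+-\Theta_+\succeq(1-\kappa^{-2})S_+$. The other part has norm at most $\|d_t\|$, by (7) at zero state and $S_+-\Theta_+\succeq S_+-\kappa^2\Theta_+$. With (22), this gives

$$\|d_t\|\le c_\kappa\sqrt{V_t}+\frac{c_1\nu}{\kappa-1},\qquad c_\kappa=\frac{\kappa}{(\kappa-1)\sqrt{\kappa^2-1}}. \tag{23}$$

By (11), $\delta:=c_\kappa\sqrt{\bar V}=\mu(1-\rho)\sqrt r$.

**Step 3: Feasibility.** Suppose that the plan at time $t$ is feasible and $\|d_t\|\le\delta$. The warm start has the states

$$\xi_k^c=\bar\xi_{k+1}+A_K^kEd_t,\qquad\bar\xi_{L+1}:=A_K\bar\xi_L,$$

and $A_K^kEd_t\in(\mu_{k+1}-\mu_k)\Sigma_f$. For $k<L$, it follows that

$$\xi_k^c+\mu_k\Sigma_f\subseteq\bar\xi_{k+1}+\mu_{k+1}\Sigma_f\subseteq\mathbb X.$$

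For $k=L-1$, the last inclusion uses the terminal constraint. The case $k=0$ says that $(u_t,\tilde y_t)\in\mathbb U\times\mathbb Y$. The new terminal constraint holds because

$$\rho(1-\mu_L)+\mu(1-\rho)\rho^L\le1-\mu_L.$$

Thus the warm start is feasible.

For $\xi\in\Sigma_f$, the plan with zero offsets is feasible, since $\rho^k+\mu_k\le1$. By (7), $V_L(\xi)\le\|\xi\|_P^2$ there. Outside $\Sigma_f$, we have $\|\xi\|_P^2>r$. Hence $V_t\le\bar V$ implies

$$V_t\le\max\{1,\bar V/r\}\,\|\tilde\xi_t\|_P^2\le c_3\sum_{i=t-l}^{t-1}\ell_i \tag{24}$$

for a computable $c_3$. Without constraints, all plans are feasible and the maximum is replaced by one.

**Step 4: The energy inequality.** We prove by induction that $V_t\le\bar V$ and $\|d_t\|\le\delta$ for all $t$. Assume this for $t<n$. By Step 3 and the proof of Corollary 1, (8) holds with $\tau_t=1$ up to time $n$.

Apply Theorem 1 starting at a time $s\le n$, with initial parameter $\tau_0=1/(\kappa^2-L)$ and $\beta=\kappa^2-1$. This choice is admissible because $\kappa^2\ge L+1$. As $w\to\infty$,

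$$W_\beta\to\mathrm{blkdiag}\Big(I,\ S_+(S_+-\Theta_+)^{-1},\ \frac{\kappa^2}{\kappa^2-1}I\Big),$$

so that $\|z_j\|_{W_\beta}^2\to\ell_j+\|q_j\|^2$. For $s\le t\le n$, we obtain

$$\sum_{j=s}^{t-1}\ell_j+V_t\le\Big(1+\frac1{\kappa^2-L}\Big)V_s+\sum_{j=s}^{t-1}\big(\kappa^2\|d_j\|^2-\|q_j\|^2\big). \tag{25}$$

By (22) and (23), each term of the last sum is at most

$$2\kappa c_1\nu\|d_j\|\le c_2\nu\big(\sqrt{V_j}+\nu\big),\qquad c_2=2\kappa c_1\max\Big\{c_\kappa,\frac{c_1}{\kappa-1}\Big\}.$$

**Step 5: Decay.** Put $m=l+\lceil16lc_3\rceil$ and $c_4=c_2m+\sqrt{c_2m}$. For $s\le t\le\min\{s+m,n\}$, we claim that

$$\sum_{j=s}^{t-1}\ell_j+V_t\le\big(\sqrt{2V_s}+c_4\nu\big)^2. \tag{26}$$

This follows by induction on $t$. If it holds at the earlier times, the right side of (25) is at most

$$2V_s+c_2m\nu\big(\sqrt{2V_s}+(c_4+1)\nu\big).$$

The claim follows because $c_2m\le2c_4$ and $c_2m(c_4+1)\le c_4^2$.

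Suppose that $s+m\le n$. Sum (24) over the times in $\mathbb I_{[s+l,s+m-1]}$ and use (26). At one of these times $j$,

$$\sqrt{V_j}\le\tfrac14\big(\sqrt{2V_s}+c_4\nu\big).$$

Applying (26) from time $j$ gives $\sqrt{V_{s+m}}\le\frac12\sqrt{V_s}+\frac32c_4\nu$. Iterating this bound, and using (26) once more, yields

$$\sqrt{V_t}\le2^{-\lfloor t/m\rfloor}\sqrt{2V_0}+6c_4\nu,\qquad t\le n. \tag{27}$$

Take $c\ge6c_4+c_1/((\kappa-1)c_\kappa)$. The hypothesis of Theorem 2, together with (27) and (23), gives $V_n\le\bar V$ and $\|d_n\|\le\delta$. This closes the induction. Step 3 now gives feasibility and constraint satisfaction at all times.

By (26), $\sqrt{\ell_t}\le\sqrt{2V_t}+c_4\nu$. Combine this with (27), with (24) at $t=0$, and with $\|\tilde\xi_t-\xi_t\|\le\sqrt l\,\nu$. Since $Q,R\succ0$, we obtain (12) with $\varrho=2^{-1/m}$, after enlarging $c$. If $\nu=0$, the last sum in (25) is nonpositive by (22), which gives (13). This proves Theorem 2.

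**Step 6: The damped scheme.** Let $\nu=0$. Inequality (23) holds with $J(\pi_t)$ in place of $V_t$, since its proof does not use optimality.

Suppose that $\|d_t\|\le\delta$ for $t<n$. The plans up to time $n$ are feasible by Step 3 and convexity, since $\omega\le1$. They satisfy (8) with $\tau_t=\tau$.

Apply Theorem 1 with $\tau_0=\tau$ and $\beta=\kappa^2-1\ge L/\tau$, and let $w\to\infty$. With (22), this gives

$$\sum_{t<n}\ell_t+J(\pi_n)\le(1+\tau)V_0\le\bar V.$$

Hence $\|d_n\|\le\delta$, and induction proves Corollary 2. $\square$
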